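# Minimax Optimal Binary Classification with Pairwise Confidence Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In *pairwise comparison (Pcomp) classification*, a binary classifier is trained from ordered pairs of unlabeled instances in which the hidden label of the first is never below that of the second. Feng et al. (2021) derived an *unbiased risk estimator* (URE) for this setting and proved an estimation error bound of order $n^{-1/2}$. However, their bound does not improve when the model class is accurate, and their estimator ignores which instances were paired. In this paper, we determine the minimax estimation error up to universal constants. For VC dimension $d$, best-in-class risk $L$, minority class prior $\pi\ge L$, and $k=d+\log(1/\delta)$, it is

$$
\min\Big\{\pi,\ \sqrt{\frac{Lk}{n}}+\frac1n\min\Big\{\frac k\pi,\ d\log\frac{en}{d}+\log\frac1\delta\Big\}\Big\}.
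$$

Firstly, we attain this rate by repeatedly correcting a pilot classifier with the pairs that it orders wrongly. Secondly, we prove a matching lower bound. Finally, we show that every method that discards the pairing must pay the factor $\log(en/d)$. For balanced classes, Pcomp data therefore achieve the optimal supervised rate, but only if the pairs are kept together.

## 1 Introduction

Weakly supervised learning replaces exact labels with information that is easier to collect. Examples include noisy-label learning (Natarajan et al., 2013), positive-unlabeled classification (du Plessis et al., 2014), unlabeled-unlabeled classification (Lu et al., 2019), and Pcomp classification (Feng et al., 2021). In each setting, a basic question is how much accuracy the weaker supervision costs.

For Pcomp classification, Feng et al. (2021) split the pairs into a set of first instances and a set of second instances. They rewrote the risk in terms of these two sets and proved an $O(n^{-1/2})$ bound for *empirical risk minimization* (ERM). With true labels, much more is possible: the optimal rate is $\sqrt{Lk/n}+k/n$ (Mathiasen et al., 2026). The two sets behave like a sample with label noise, even when the true labels are deterministic, and we will see that no method based on them alone reaches this rate.

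The pairing carries additional information. If a classifier labels the first instance of a pair negative and the second positive, it has certainly made a mistake on that pair. Such *inverted* pairs are rare for an accurate classifier, yet they sample all of its mistakes at a rate of order at least $\pi$. This motivates us to locate the mistakes with inverted pairs and to apply the URE only afterwards.

Our contributions are the following.

- We propose a method with estimation error $O(\sqrt{Lk/n}+\Gamma/n)$, where $\Gamma=\min\{k/\pi,\ d\log(en/d)+\log(1/\delta)\}$. It needs no noise condition, knows neither $L$ nor $\delta$, and tolerates an inaccurate class prior. It extends to the logistic loss and other surrogate losses.
- We prove a lower bound that matches in $n$, $d$, $\delta$, $L$, and $\pi$ simultaneously.
- We prove that methods that discard the pairing, including URE minimization, lose a factor $\log(en/d)$ in the balanced noiseless case.

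## 2 Preliminaries

Since Feng et al. (2021), the Pcomp URE has been placed in a unified framework (Chiang & Sugiyama, 2023) and applied to multicalibration (Futami & Ishida, 2026). Other studies enrich the pairs with confidence differences (Wang et al., 2023) or similarity labels (Tate et al., 2026). Fast rates for UREs with corrupted labels are known under Bernstein or Massart conditions (van Rooyen & Williamson, 2015; Coudray et al., 2022). We assume no such condition, and Theorem 3 shows that no sharper analysis of the Pcomp URE minimizer can give our bound. We know of no earlier minimax characterization for Pcomp classification. We now fix notation and recall the results we build on.

**Binary Classification.** Let $(X,Y)\sim P$ on $\mathcal X\times\{+1,-1\}$. Write $\mu_\pm(B)=P(X\in B,Y=\pm1)$, $\mu=\mu_++\mu_-$, $\pi_\pm=\mu_\pm(\mathcal X)$, and $\pi=\min\{\pi_+,\pi_-\}>0$. For a measure such as $\mu$, we write $\mu(\phi)=\int\phi\,d\mu$. Given known costs $c_{\pm1}:\mathcal X\to[\kappa,1]$ with $\kappa>0$, the risk of a classifier $h$ is

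$$
R(h)=\mathbb E\big[c_Y(X)\,\mathbb I[h(X)\ne Y]\big].
$$

The main case is the zero-one risk, $\kappa=1$. Costs serve only to cover surrogate losses.

Let $\mathcal H$ have VC dimension at most $d\ge1$, let $h^\star$ minimize $R$ over $\mathcal H$, and put $L^\star=R(h^\star)$. As usual, we assume that risk minimizers exist and that all data-dependent maps are measurable. For $n\ge d$ and $0<\delta\le1/2$, define

$$
t=\log\frac1\delta,\qquad k=d+t,\qquad \Gamma(n,\delta)=\min\Big\{\frac k\pi,\ d\log\frac{en}d+t\Big\}\ \ge k .
$$

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $\kappa$.

**Optimal Supervised Learning.** We use the following result as a subroutine, identifying classifiers with sets.

**Fact 1** (Mathiasen et al., 2026, Theorem 1). *For every class of VC dimension at most $d$, there is a deterministic learner $\mathsf{Opt}$ with the following property. For every distribution of labeled examples and every $\delta\le1/2$, given $m$ i.i.d. examples, with probability at least $1-\delta$ its output has zero-one error at most $e^\star+C(\sqrt{e^\star k/m}+k/m)$. Here $e^\star$ is the least error in the class and $C$ is universal.*

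We need only the consequence that the error is $\lesssim e^\star+k/m$.

## 3 Data Generation Process

We adopt the model of Feng et al. (2021). Two independent examples from $P$ are conditioned on their labels not being $(-1,+1)$, and the labels are then removed. The learner receives $n$ independent pairs $(X^{(1)},X^{(2)})$ with law

$$
Q=\frac{\mu_+\otimes\mu_++\mu_+\otimes\mu_-+\mu_-\otimes\mu_-}{Z},\qquad Z=1-\pi_+\pi_-\in[3/4,1].\tag{1}
$$

It also receives $\hat\pi_+\in[0,1]$ with $|\hat\pi_+-\pi_+|\le\tau$, and we set $\hat\pi_-=1-\hat\pi_+$. A known prior corresponds to $\tau=0$.

Fix a *pilot* classifier $g$, and let $g^A$ denote $g$ with its prediction flipped on the set $A$. Define the *mistake measure* $M$ and the signed *gain measure* $G$ by

$$
M(A)=P(X\in A,\ g(X)\ne Y),\qquad G(A)=R(g)-R(g^A).
$$

We first extract pointwise information. For each pair, draw $S\in\{1,2\}$ uniformly and call $\tilde X=X^{(S)}$ its *marked point*. Let $\nu$ be the law of $\tilde X$. Set $(\omega_{+1},\omega_{-1})=(2,-2\hat\pi_+)$ if $S=1$ and $(\omega_{+1},\omega_{-1})=(-2\hat\pi_-,2)$ if $S=2$, and define

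$$
W=\omega_{-g(\tilde X)}\,c_{-g(\tilde X)}(\tilde X)-\omega_{g(\tilde X)}\,c_{g(\tilde X)}(\tilde X).
$$

**Lemma 1.** *The following hold.*

*(a) $\mu/2\le\nu\le4\mu/3$.*

*(b) $|W|\le4$, and $|\mathbb E[W\phi(\tilde X)]-G(\phi)|\le2\tau\nu(\phi)$ for every $\phi:\mathcal X\to[0,1]$.*

*(c) $-2\nu\le G\le M\le2\nu$ and $G\le2M-\frac34\kappa\nu$.*

Part (b) is the URE of Feng et al. (2021), written for risk differences. We next use the pairing. A pair is *inverted* if $g(X^{(1)})=-1$ and $g(X^{(2)})=+1$. Let $K(A)$ be the probability that a pair is inverted and its marked point lies in $A$.

**Lemma 2.** *We have $K(\mathcal X)\le\frac83M(\mathcal X)$. If $M(\mathcal X)\le\pi/2$, then $K(A)\ge\frac\pi4M(A)$ for every $A$.*

Both lemmas are proved in Appendix A. Lemma 2 says that inverted pairs are few, but that they miss no region on which the pilot errs.

## 4 The Proposed Method

We describe one round that improves a pilot, and then iterate it.

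### 4.1 Refining a Pilot Classifier

A round takes $g$ and four fresh batches of $m$ pairs. Let $\mathcal A=\{\{h\ne g\}:h\in\mathcal H\}$, which has VC dimension at most $d$. The correction we compete with is $A^\star=\{h^\star\ne g\}$. All lists below are counted with multiplicity.

**Step 1: Regions.** Attach an independent uniform $U_i\in[0,1]$ to each pair of the first batch, and let $\bot\notin\mathcal X$ be a dummy point. For $j\in\{0,\dots,m\}$ and $A\in\mathcal A$, convert pair $i$ into the labeled example

$$
\begin{cases}(\tilde X_i,1)&\text{if the pair is inverted and }\tilde X_i\in A,\\ (\tilde X_i,0)&\text{otherwise, if }U_i\le2^{-j},\\ (\bot,0)&\text{otherwise.}\end{cases}
$$

This sample depends on $A$ only through its trace on the marked points of the inverted pairs. Let $T$ be the number of such traces. For each $j$ and each trace, run $\mathsf{Opt}$ for $\mathcal A$ and remove $\bot$ from the output. Call the result a *region* and give it weight $2^{-j-2}/T$. Also include the region $\mathcal X$ with weight $1/2$.

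**Step 2: Candidates.** For each region $D$, list all labelings of the marked points of the second batch by the class $\{A\cap D:A\in\mathcal A\}$. Run $\mathsf{Opt}$ for this class on each labeling. Call the outputs *candidates*, and divide the weight of $D$ equally among them. This gives finitely many sets $B$ with weights satisfying $\sum_Bw_B\le1$.

**Step 3: Localization.** Let $\eta=\kappa/800$, $w_{0,1}=1$, and $w_{B,1}=w_B$. For $i=1,\dots,m$ in the third batch, put $V_i=W_i+\kappa/2$ and

$$
\phi_i(x)=\frac{\sum_{B\ni x}w_{B,i}}{w_{0,i}+\sum_{B\ni x}w_{B,i}},
$$

$$
w_{B,i+1}=w_{B,i}\big(1+\eta V_i\mathbb I_B(\tilde X_i)(1-\phi_i(\tilde X_i))\big),\qquad
w_{0,i+1}=w_{0,i}\big(1-\eta V_i\phi_i(\tilde X_i)\big).
$$

Define $\bar\phi=\frac1m\sum_i\phi_i$, $\Omega_u=\{\bar\phi\ge u\}$, and $u_0=\kappa/8$.

**Step 4: Local ERM.** On the fourth batch, choose $\hat F$ maximizing $\sum_iW_i\mathbb I_F(\tilde X_i)$ over

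$$
\mathcal C=\{A\cap\Omega_u:\ A\in\mathcal A,\ u\in[u_0,1]\},
$$

and output $g^{\hat F}$.

Steps 1 and 2 give substantial weight to a candidate that contains most of the useful part of $A^\star$. Step 3 finds a small set outside which this candidate gains almost nothing. Step 4 minimizes the URE on that set, where its variance is small.

Several ingredients have precedents. Running a learner on all labelings follows Hopkins et al. (2022). Step 3 is a sleeping-experts scheme (Freund et al., 1997; Blum & Mansour, 2007) with the multiplicative update of Cesa-Bianchi et al. (2007). Isolating a difficult region appears in Bousquet & Zhivotovskiy (2021) and Hanneke et al. (2024; 2026). Mathiasen et al. (2026) also threshold an averaged score.

### 4.2 Recursive Pcomp Classification

Given $n<16d$ pairs, output the constant $+1$. Otherwise, obtain $g$ recursively from the first $\lceil n/2\rceil$ pairs, and run one round on the remaining pairs with $m=\lfloor n/8\rfloor$. Denote the output by $\hat h$.

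**Estimation Error Bound.** Our main upper bound is the following.

**Theorem 1.** *There are $C,\tau_0>0$, depending only on $\kappa$, such that for every $P$, $n\ge d$, $\delta\le1/2$, and $\tau\le\tau_0$, with probability at least $1-\delta$,*

$$
R(\hat h)-R(h^\star)\le C\Big(\sqrt{\frac{L^\star k}{n}}+\frac{\Gamma(n,\delta)}{n}+\tau L^\star\Big).
$$

See Appendix B for the proof. With a known prior and $\pi$ bounded below, this is the optimal supervised rate $\sqrt{L^\star k/n}+k/n$. When $L^\star=0$, it suffices to know the prior to within a fixed constant.

**Relation to the Bound of Feng et al.** Their Theorem 4 concerns a class $\mathcal F$ of functions bounded by $C_{\rm b}$ and a $\rho$-Lipschitz loss. Consider the risk $R_\psi(f)=\mathbb E[\psi(Yf(X))]$, with minimizer $f^\star$ in $\mathcal F$. Suppose that, on $[-C_{\rm b},C_{\rm b}]$,

- $\psi$ is continuously differentiable with $-\rho\le\psi'\le-\kappa\rho$, and
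- either $\psi$ is convex or $\psi(z)+\psi(-z)$ is constant.

This covers the logistic, exponential, and sigmoid losses, and the hinge loss for $C_{\rm b}\le1$.

**Corollary 1.** *Let $\mathcal F$ have pseudo-dimension at most $d\le n$, let the prior be known, and put $L_\psi=(R_\psi(f^\star)-\psi(C_{\rm b}))/(2\rho C_{\rm b})\in[0,1]$. There is a learner whose output satisfies, with probability at least $1-\delta$,*

$$
R_\psi(\hat f)-R_\psi(f^\star)\lesssim\rho C_{\rm b}\Big(\sqrt{\frac{L_\psi k}{n}}+\frac{\Gamma(n,\delta)}n\Big).
$$

See Appendix C for the proof. For such classes and a fixed loss, their theorem gives order $\sqrt{k/n}$. Since $\Gamma/n\lesssim\sqrt{k/n}$ for $k\le n$, Corollary 1 is never worse in order, and it reaches order $1/n$ as $L_\psi\to0$.

## 5 Lower Bounds

In this section, $R$ is the zero-one risk. Fix $n,\delta,\pi_+$, and $L$, all known to the learner. Let $\mathfrak M(\mathcal H)$ be the infimum of all $r\ge0$ for which some learner satisfies

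$$
\Pr\big(R(\hat h)-L^\star>r\big)\le\delta
$$

for every $P$ with class prior $\pi_+$ and $L^\star\le L$. Learners may be randomized and may output classifiers outside $\mathcal H$. We take $L\le\pi$, since a constant classifier already has risk $\pi$.

**Minimax Rate.** The next theorem shows that each term of the bound with a known prior is necessary.

**Theorem 2.** *For all $n\ge d\ge1$, $\delta\le1/20$, $\pi_+\in(0,1)$, and $0\le L\le\pi$,*

$$
\sup_{\mathrm{VC}(\mathcal H)\le d}\mathfrak M(\mathcal H)\asymp\min\Big\{\pi,\ \sqrt{\frac{Lk}n}+\frac{\Gamma(n,\delta)}n\Big\}.
$$

See Appendix D for the proof. For $L=0$ and constant $\delta$, the rate is $\frac dn\min\{1/\pi,\log(en/d)\}$ until it reaches the trivial level $\pi$. Class imbalance thus has a cost, and this cost is at most logarithmic.

**The Cost of Breaking Pairs.** Call a learner *unpaired* if it depends on the data only through the two multisets $\{X_i^{(1)}\}$ and $\{X_i^{(2)}\}$. The unbiased, corrected, and progressive risk estimators in Feng et al. (2021) are functions of these multisets. Their minimizers are therefore unpaired, provided that ties are broken without using the pairing. Define $\mathfrak M_{\rm un}$ as $\mathfrak M$ restricted to unpaired learners.

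**Theorem 3.** *Under the conditions of Theorem 2,*

$$
\sup_{\mathrm{VC}(\mathcal H)\le d}\mathfrak M_{\rm un}(\mathcal H)\gtrsim\min\Big\{\pi,\ \sqrt{\frac{Lk}n}+\frac{d\log(en/d)+t}n\Big\}.
$$

See Appendix E for the proof. For $\pi=1/2$, $L=0$, and constant $\delta$, unpaired learners have worst-case error $\gtrsim\frac dn\log\frac{en}d$, whereas our method has error $\lesssim d/n$. Both lower bounds also hold for linear classifiers in $\mathbb R^{2d+2}$.

## 6 Conclusion and Future Work

We determined the minimax estimation error of Pcomp classification over VC classes. With balanced classes it has the same order as in supervised learning, and attaining it requires the pairing that the URE discards.

Our method is a statistical construction. It outputs classifiers outside $\mathcal H$, and its lists can be exponentially large in $d$. Finding an efficient version remains open. So does extending the result to classes that are controlled only through Rademacher complexity, which the slower bound of Feng et al. (2021) does cover.

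## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By (1), the marginals of $Q$ are $Q_1=(\mu_++\pi_-\mu_-)/Z$ and $Q_2=(\pi_+\mu_++\mu_-)/Z$. Hence

$$
\nu=\frac{(1+\pi_+)\mu_++(1+\pi_-)\mu_-}{2Z},
$$

which gives (a).

We also have $Q_1-\pi_-Q_2=\mu_+$ and $Q_2-\pi_+Q_1=\mu_-$. With the exact prior, this gives $\mathbb E[\omega_{\pm1}\phi(\tilde X)]=\mu_\pm(\phi)$ for every bounded $\phi$. Since

$$
G(\phi)=\mathbb E\big[\phi(X)c_Y(X)\big(\mathbb I[g(X)\ne Y]-\mathbb I[g(X)=Y]\big)\big],\tag{2}
$$

we obtain $\mathbb E[W\phi(\tilde X)]=G(\phi)$. Using $\hat\pi_+$ instead changes $W$ by at most $2\tau$, and $|W|\le4$ is immediate. This proves (b).

Finally, (2) gives $-\mu\le G\le M-\kappa(\mu-M)$. Together with $M\le\mu$ and (a), this proves (c). ∎

*Proof of Lemma 2.* The hidden labels are never $(-1,+1)$, so $g$ errs on at least one member of an inverted pair. Each member, together with its label, has law at most $P/Z$. Thus $K(\mathcal X)\le2M(\mathcal X)/Z\le\frac83M(\mathcal X)$.

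Let $\mathcal X_\pm=\{g=\pm1\}$. If $M(\mathcal X)\le\pi/2$, then $\mu(\mathcal X_\pm)\ge\pi_\pm-M(\mathcal X)\ge\pi/2$. By (1), $Q\ge\mu_+\otimes\mu$ and $Q\ge\mu\otimes\mu_-$. Therefore

$$
\begin{aligned}
K(A)&=\tfrac12Q\big((A\cap\mathcal X_-)\times\mathcal X_+\big)+\tfrac12Q\big(\mathcal X_-\times(A\cap\mathcal X_+)\big)\\
&\ge\tfrac\pi4\big(\mu_+(A\cap\mathcal X_-)+\mu_-(A\cap\mathcal X_+)\big)=\tfrac\pi4M(A).\qquad∎
\end{aligned}
$$

## B Proof of Theorem 1

We first analyze one round with a fixed pilot $g$, batch size $m\ge d$, and $\tau\le\kappa/32$. Define

$$
\varepsilon=M(\mathcal X)+P(h^\star(X)\ne Y)+\frac km,\qquad \Delta=\sqrt{\frac{k\varepsilon}m}+\frac{\Gamma(m,\delta)}m .
$$

Then $m\varepsilon\ge k$, $\Delta\ge k/m$, and $\nu(A^\star)\le\frac43\varepsilon$.

**Lemma 3.** *With probability at least $1-4\delta$, some candidate $B$ satisfies*

$$
M(A^\star\setminus B)+\nu(B\setminus A^\star)+\frac{\log(1/w_B)}m\lesssim\Delta .
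$$

*Proof.* Let $D$ be a region determined by the first batch, and let $B$ be its candidate for the labeling by $A^\star\cap D$. Conditionally on the first batch, this labeled sample is i.i.d. and realizable. By Fact 1, with probability at least $1-\delta$ we have $\nu(B\triangle(A^\star\cap D))\lesssim k/m$. As $M\le2\nu$, it follows that

$$
M(A^\star\setminus B)+\nu(B\setminus A^\star)\lesssim M(A^\star\setminus D)+k/m.\tag{3}
$$

We choose $D$ according to two cases.

*Case 1: $\Gamma(m,\delta)=d\log(em/d)+t$ or $M(\mathcal X)>\pi/2$.* Take $D=\mathcal X$, so that $M(A^\star\setminus D)=0$. Sauer's lemma gives $\log(1/w_B)\le\log2+d\log(em/d)$, which suffices under the first condition. If the first condition fails, then $\Gamma(m,\delta)=k/\pi$ and $\varepsilon>\pi/2$, so

$$
d\log\frac{em}d\le d\log\frac{2e}\pi+d\log\frac{m\varepsilon}d\lesssim\frac k\pi+\sqrt{km\varepsilon}=m\Delta .
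$$

*Case 2: $\Gamma(m,\delta)=k/\pi$ and $M(\mathcal X)\le\pi/2$.* Choose $j\ge0$ so that $q=2^{-j}$ satisfies $k/(m\varepsilon)\le q<2k/(m\varepsilon)$. Since $2^j\le m\varepsilon/k\le2m+1$, we have $j\le m$. Let $D$ be the region produced by $j$ and the trace of $A^\star$.

The examples in this run are i.i.d. Under their law, a set $D'\subseteq\mathcal X$ has error

$$
K(A^\star\setminus D')+q\big(\nu(D')-K(A^\star\cap D')\big),
$$

and both terms are nonnegative. The error of $A^\star$ is at most $q\nu(A^\star)\le3k/m$. Removing $\bot$ from a set cannot increase its error. By Fact 1, with probability at least $1-\delta$ the error of $D$ is therefore $\lesssim k/m$. Lemma 2 then gives

$$
M(A^\star\setminus D)\le\frac4\pi K(A^\star\setminus D)\lesssim\frac k{\pi m},\qquad \nu(D)\lesssim K(\mathcal X)+\frac k{qm}\lesssim\varepsilon .
$$

In particular, the right side of (3) is $\lesssim\Delta$.

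It remains to bound the weight. By Bernstein's inequality, a $\mathrm{Bin}(m,p)$ variable is at most $2mp+2t$ with probability at least $1-\delta$. So, outside two further events of probability $\delta$ each, the first batch has $\lesssim m\varepsilon$ inverted pairs and the second has $\lesssim m\varepsilon$ marked points in $D$. By Sauer's lemma, the logarithm of the number of traces of $\mathcal A$ on $s$ points is at most $d+\sqrt{ds}$. Applying this in Steps 1 and 2 gives

$$
\log(1/w_B)\lesssim(j+2)+d+\sqrt{dm\varepsilon}\lesssim\sqrt{km\varepsilon}\le m\Delta.\qquad∎
$$

**Lemma 4.** *Fix the first two batches and a candidate $B$. With probability at least $1-2\delta$, we have $\nu(\Omega_{u_0})\lesssim\varepsilon$, and some $u\in[u_0,1]$ satisfies*

$$
G(B\setminus\Omega_u)\lesssim\frac{\log(2/w_B)+t}m .
$$

*Proof.* All weights stay positive because $|V_i|\le5$. Update $i$ changes their total by

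$$
\eta V_i\Big[(1-\phi_i(\tilde X_i))\sum_{B'\ni\tilde X_i}w_{B',i}-\phi_i(\tilde X_i)\,w_{0,i}\Big]=0 .
$$

Hence no weight ever exceeds $2$.

Let $\sigma\in\{\pm1\}$, and let $\chi_i:\mathcal X\to[0,1]$ depend only on the observations before time $i$. Put $z_i=\sigma\eta V_i\chi_i(\tilde X_i)$ and $\bar\chi=\frac1m\sum_i\chi_i$, and write $\mathbb E_i$ for expectation given these earlier observations. For $|z|\le1/2$, we have $(1+z)^{-1}\le1-z+2z^2$. Thus the products

$$
\prod_{i\le s}(1+z_i)^{-1}\exp\big(\mathbb E_iz_i-2\mathbb E_iz_i^2\big)
$$

form a supermartingale with initial value $1$. By Markov's inequality, with probability at least $1-\delta$,

$$
\sum_i\big(\mathbb E_iz_i-2\mathbb E_iz_i^2\big)\le\log\prod_i(1+z_i)+t .
$$

Now use Lemma 1(b), $\mathbb E_iz_i^2\le25\eta^2\nu(\chi_i)$, and $50\eta+2\tau\le\kappa/8$ to obtain

$$
\sigma\Big(G(\bar\chi)+\frac\kappa2\nu(\bar\chi)\Big)-\frac\kappa8\nu(\bar\chi)\le\frac{\log\prod_i(1+z_i)+t}{\eta m}.\tag{4}
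$$

First take $\sigma=-1$ and $\chi_i=\phi_i$. The product in (4) is $w_{0,m+1}\le2$. Since $-G\ge\frac34\kappa\nu-2M$, we get

$$
\frac\kappa8\nu(\bar\phi)\le2M(\mathcal X)+\frac{\log2+t}{\eta m}.
$$

Hence $\nu(\Omega_{u_0})\le\nu(\bar\phi)/u_0\lesssim\varepsilon$.

Next take $\sigma=+1$ and $\chi_i=\mathbb I_B(1-\phi_i)$. The product is $w_{B,m+1}/w_B\le2/w_B$, so

$$
G(\bar\chi)+\frac{3\kappa}8\nu(\bar\chi)\le\frac{\log(2/w_B)+t}{\eta m},\qquad\bar\chi=\mathbb I_B(1-\bar\phi).\tag{5}
$$

Pointwise,

$$
\int_{u_0}^1\mathbb I[\bar\phi<u]\,du=(1-\bar\phi)-(u_0-\bar\phi)_+,\qquad(u_0-\bar\phi)_+\le u_0(1-\bar\phi).
$$

Together with $-G\le2\nu$, this yields

$$
\int_{u_0}^1G(B\setminus\Omega_u)\,du\le G(\bar\chi)+2u_0\nu(\bar\chi).
$$

As $2u_0\le3\kappa/8$, the right side is bounded by (5). The interval has length at least $7/8$, and the integrand is at most its average at some $u$. ∎

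**Lemma 5.** *With probability at least $1-7\delta$, the output of the round satisfies $R(g^{\hat F})-L^\star\lesssim\Delta+\tau\varepsilon$.*

*Proof.* Take $B$ and $u$ from Lemmas 3 and 4, and fix the first three batches. Since $G\le M$ and $-G\le2\nu$,

$$
G(A^\star\setminus\Omega_u)\le G(B\setminus\Omega_u)+M(A^\star\setminus B)+2\nu(B\setminus A^\star)\lesssim\Delta.\tag{6}
$$

Let $\hat G(F)=\frac1m\sum_iW_i\mathbb I_F(\tilde X_i)$ on the fourth batch. The level sets of $\bar\phi$ are nested, so $\mathcal C$ has at most $(s+1)(es/d)^d$ traces on $s\ge d$ points. Its VC dimension is therefore $O(d)$. Moreover, all its members lie in $\Omega_{u_0}$.

We use standard empirical process bounds (Boucheron et al., 2013, Chapters 11–13). The unnormalized Rademacher average of a class of VC dimension $O(d)$ on $s$ points is $O(\sqrt{ds})$. Apply this to the marked points in $\Omega_{u_0}$. Symmetrization, contraction, and Jensen's inequality give

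$$
\mathbb E\sup_{F\in\mathcal C}|\hat G(F)-\mathbb E\hat G(F)|\lesssim\sqrt{d\,\nu(\Omega_{u_0})/m}.
$$

Each summand is bounded by $4$ and has variance at most $16\nu(\Omega_{u_0})$. Bousquet's inequality and Lemma 1(b) thus give, with probability at least $1-\delta$,

$$
\sup_{F\in\mathcal C}|\hat G(F)-G(F)|\lesssim\sqrt{\frac{k\,\nu(\Omega_{u_0})}m}+\frac tm+\tau\nu(\Omega_{u_0})\lesssim\Delta+\tau\varepsilon.\tag{7}
$$

Finally, since $g^{A^\star}=h^\star$,

$$
R(g^{\hat F})-L^\star=G(A^\star\setminus\Omega_u)+\big[G(A^\star\cap\Omega_u)-G(\hat F)\big].
$$

The first term is bounded by (6). The bracket is at most twice the supremum in (7), because $A^\star\cap\Omega_u\in\mathcal C$ and $\hat F$ maximizes $\hat G$. ∎

*Proof of Theorem 1.* Let $b=b(n,\delta)=\sqrt{L^\star k/n}+\Gamma(n,\delta)/n+\tau L^\star$, and note that $b\ge k/n$. We prove the bound $Cb$ by induction on $n\ge d$, for all $\delta\le1/2$ at once. For $n<16d$ we have $b\ge1/16$, so any $C\ge16$ works.

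Let $n\ge16d$. Halving $\delta$ at most doubles $k$ and $\Gamma$, so $b(\lceil n/2\rceil,\delta/2)\le4b$. By induction, $R(g)\le L^\star+4Cb$ with probability at least $1-\delta/2$.

Condition on such a pilot and apply Lemma 5 with $\delta/14$ in place of $\delta$. This multiplies $k$ and $\Gamma$ by at most $4$, and $m\ge n/16\ge d$. Also,

$$
\varepsilon\le\frac{R(g)+L^\star}\kappa+\frac{64k}n\lesssim L^\star+Cb+\frac kn .
$$

Thus, with total probability at least $1-\delta$,

$$
R(\hat h)-L^\star\le C_1\big(1+\sqrt C+\tau C\big)\,b,
$$

where $C_1$ depends only on $\kappa$. Choose $\tau_0=\min\{\kappa/32,1/(2C_1)\}$, and choose $C\ge16$ with $C_1(1+\sqrt C)\le C/2$. The right side is then at most $Cb$. ∎

## C Proof of Corollary 1

Append an independent uniform variable $u\in I=[-C_{\rm b},C_{\rm b}]$ to each instance. The result is Pcomp data on $\mathcal X\times I$ with the same prior. Use the costs $c_y(u)=-\psi'(yu)/\rho\in[\kappa,1]$. Let $h_f(x,u)=+1$ exactly when $u<f(x)$. The class $\{h_f:f\in\mathcal F\}$ has VC dimension at most $d$. For every $f:\mathcal X\to I$, integration over $u$ gives

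$$
R(h_f)=\frac{R_\psi(f)-\psi(C_{\rm b})}{2\rho C_{\rm b}}.\tag{8}
$$

Apply Theorem 1 to obtain $\hat h$, and let $S_x=\{u:\hat h(x,u)=+1\}$. Define $\hat f(x)=z\in I$ by $\int_{-C_{\rm b}}^zc_{+1}=\int_{S_x}c_{+1}$. Then $h_{\hat f}$ and $\hat h$ have the same average cost at $(x,+1)$.

Under either assumption on $\psi$, the ratio $r=c_{-1}/c_{+1}$ is nondecreasing. Hence

$$
\int_{S_x}c_{-1}-\int_{-C_{\rm b}}^zc_{-1}=\int_I\big(\mathbb I_{S_x}-\mathbb I_{[-C_{\rm b},z]}\big)\big(r-r(z)\big)c_{+1}\ge0,
$$

since the integrand is nonnegative. So $h_{\hat f}$ costs no more than $\hat h$ at $(x,-1)$. Thus $R(h_{\hat f})\le R(\hat h)$, and (8) completes the proof. ∎

## D Proof of Theorem 2

The upper bound follows by using either Theorem 1 or the constant majority classifier. For the lower bound, we may assume $\pi=\pi_+\le1/2$, because flipping the labels and reversing each pair preserves (1). Throughout, $c>0$ is a sufficiently small universal constant.

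We use a class of sparse sets, as is customary for logarithmic lower bounds (Massart & Nédélec, 2006). Let $\mathcal X=\{\oplus,\ominus\}\cup([d]\times\mathbb N)$, and call $(j,i)$ a *cell* of *block* $j$. For $\theta\in\mathbb N^d$, let $h_\theta$ be positive exactly on $\oplus$ and the cells $(j,\theta_j)$. This class has VC dimension $d$. In all distributions below, $\oplus$ is always positive, $\ominus$ is always negative, and $h_\theta$ is a Bayes classifier.

To transfer the bounds to linear classifiers, index $\mathcal X$ by distinct integers $s$ and map $s$ to $(s,s^2,\dots,s^{2d+2})$. If $s_0,\dots,s_d$ are the positive points of $h_\theta$, then $h_\theta$ is the sign of $\frac12-\prod_{i}(s-s_i)^2$, an affine function of this vector. Enlarging the class does not change $L^\star$, since $h_\theta$ is a Bayes classifier.

We prove lower bounds of the orders

$$
r_1=\min\Big\{\pi,\sqrt{\frac{Lk}n}+\frac kn\Big\},\qquad r_2=\min\Big\{\pi,\ \frac k{n\pi},\ \frac dn\log\frac{en}d\Big\}.
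$$

This suffices, because the claimed rate is at most $r_1+r_2$.

### D.1 The term $r_1$

We adapt the Assouad and two-point arguments (Tsybakov, 2009, Chapter 2) so that the prior stays fixed. Put

$$
v=c\min\{\pi,k/n\},\qquad w=\max\{L,v\}\le\pi,\qquad\gamma=\sqrt{v/w}.
$$

For $\theta\in\{1,2\}^d$, define $P_\theta$ as follows. Each of the cells $(j,1)$ and $(j,2)$ has mass $w/d$. The label is positive with probability $(1+\gamma)/2$ at $(j,\theta_j)$ and $(1-\gamma)/2$ at the other cell. The points $\oplus$ and $\ominus$ have masses $\pi_+-w$ and $\pi_--w$.

The prior is $\pi_+$, and $L^\star=w(1-\gamma)\le L$. Also $\gamma w=\sqrt{vw}\gtrsim r_1$. Given $\hat h$, set $\hat\theta_j=1$ if $\hat h(j,1)=+1$ and $\hat\theta_j=2$ otherwise. With $\mathrm{Ham}$ denoting Hamming distance,

$$
R(\hat h)-L^\star\ge\frac{\gamma w}d\,\mathrm{Ham}(\hat\theta,\theta).
$$

Write $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Each block where $\theta$ and $\theta'$ differ contributes $\frac{4w}d(1-\sqrt{1-\gamma^2})\le4v/d$ to $H^2(P_\theta,P_{\theta'})$. Taking two copies at most doubles $H^2$. Conditioning on the labels multiplies it by at most $1/Z$, and removing the labels cannot increase it. Hence

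$$
H^2(Q_\theta,Q_{\theta'})\le\frac{11v}d\,\mathrm{Ham}(\theta,\theta').
$$

If $t\le d$, the sample laws of neighboring parameters have total variation distance at most $\sqrt{11nv/d}\le\sqrt{22c}\le1/2$. For uniform $\theta$, this gives $\mathbb E\,\mathrm{Ham}(\hat\theta,\theta)\ge d/4$. Hence $\mathrm{Ham}(\hat\theta,\theta)\ge d/8$ with probability at least $1/7>\delta$.

If $t>d$, take two parameters at distance $d$. Then $H^2\le11v\le1$ and $nH^2\le22ct$. By Le Cam's inequality, their sample laws satisfy

$$
1-\mathrm{TV}\ge\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-44ct}\ge\tfrac12\sqrt\delta .
$$

Under one of them, $\mathrm{Ham}(\hat\theta,\theta)\ge d/2$ with probability at least $\sqrt\delta/4>\delta$. In both cases, $\mathfrak M\gtrsim r_1$.

### D.2 A noiseless family

Let $0<\epsilon\le c\min\{\pi,\frac dn\log\frac{en}d\}$ and $N=\lceil2(n/d)^{1/4}\rceil$. In each block, use only the first $N+1$ cells, and give each of them mass $\epsilon/d$. Give $\oplus$ mass $\pi_+-\epsilon$ and $\ominus$ mass $\pi_--N\epsilon$. Draw $\theta$ uniformly from $[N+1]^d$ and set $Y=h_\theta(X)$.

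Put $\lambda=n\epsilon/d$, and let $\beta=(N+1)\epsilon/d$ be the mass of a block. For $y=n/d\ge1$, we have $\log(ey)\le4y^{1/4}$, $ey\le N^4$, and $N+1\le4y^{1/4}$. Therefore

$$
\lambda\le4c\log N,\qquad\beta\le\frac{16c}{\sqrt{nd}}.\tag{9}
$$

In particular, $N\epsilon\le d\beta\le16c$, so $\mu(\ominus)\ge1/4$. The prior is $\pi_+$, we have $L^\star=0$, and $\mu$ does not depend on $\theta$. By (1),

$$
Q_\theta(x,x')=\mu(x)\mu(x')\,\mathbb I[h_\theta(x)\ge h_\theta(x')]/Z.\tag{10}
$$

Call a pair *revealing* if both members are positive and at least one is a cell. This has probability at most $2\epsilon\pi/Z\le3\epsilon\pi\le1/4$. Let $Q'_\theta$ be $Q_\theta$ conditioned on the pair not being revealing. On their supports, both laws lie between $\mu\otimes\mu$ and $2\mu\otimes\mu$.

The *profile* of a point consists of two counts: its number of occurrences as a first member and as a second member.

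**Lemma 6.** *Fix $\theta$ and a block, and draw $n$ i.i.d. pairs from $Q_\theta$ or from $Q_\theta'$. With probability at least $0.9$, the block contains a negative cell with profile $(0,0)$ and a negative cell with the same profile as its positive cell.*

*Proof.* A pair meets the block with probability $p\le4\beta$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $np^2$. So we may take the number of such pairs to be Poisson, at a cost of $16n\beta^2$ in probability. At a further cost of $2n\beta^2$, we may delete the pairs with both members in the block. By (9), the total cost is at most $0.06$ for small $c$.

The $2(N+1)$ counts of the block are now independent Poisson variables with means at most $2\lambda$. For negative cells, the means are at least $\lambda/4$, because these cells can be paired with $\ominus$ in either order. By Markov's inequality, both counts of the positive cell are at most $200\lambda$ with probability at least $0.98$.

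For a mean $\xi\in[\lambda/4,2\lambda]$ and an integer $0\le s\le200\lambda$, the bound $s!\le s^s$ gives

$$
e^{-\xi}\xi^s/s!\ge e^{-2\lambda}\,800^{-200\lambda}\ge e^{-1400\lambda}.
$$

By (9), a given profile with entries at most $200\lambda$ is therefore missed by all $N$ negative cells with probability at most $(1-N^{-11200c})^N$. For small $c$, this is at most $0.01$ for every $N\ge2$. Indeed, it is at most $e^{-\sqrt N}$ once $11200c\le1/2$, and for each of the finitely many remaining $N$ it tends to $0$ with $c$.

Apply this to $(0,0)$ and to the profile of the positive cell. The failure probabilities sum to at most $0.1$. ∎

**Lemma 7.** *Suppose that, given some information that includes the learner's input, $\theta$ is uniform on a product $\prod_jF_j$. Call block $j$ ambiguous if $|F_j|\ge2$. If at least $d/2$ blocks are ambiguous, then $R(\hat h)\ge\epsilon/4$ with conditional probability at least $1/2$.*

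*Proof.* Fix also the learner's internal randomness. On each ambiguous block, $\hat h$ agrees with $h_\theta$ for at most one value of $\theta_j$. So $\hat h$ errs on these blocks independently, each with probability at least $1/2$. With probability at least $1/2$, it errs on at least half of them. Each such block adds at least $\epsilon/d$ to the risk. ∎

### D.3 The term $r_2$

Use the family of Section D.2 with $\epsilon=cr_2$. Let $J$ be the set of blocks whose positive cell occurs in a revealing pair. Disclose $J$ and $(\theta_j)_{j\in J}$ along with the data.

A positive second member forces a positive first member. Hence a positive cell that occurs as a second member lies in a block of $J$, and the disclosed information determines the labels of all second members.

For $j\in J$, set $F_j=\{\theta_j\}$. For $j\notin J$, let $F_j$ index the cells of block $j$ that never occur as a second member and are never paired with a positive second member. We claim that the parameters compatible with the disclosed information are exactly those in $\prod_jF_j$.

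- A compatible parameter lies in this product, because its positive cells outside $J$ occur in no revealing pair.
- Conversely, all parameters in the product assign the same labels to all second members, and to all first members whose partner is positive. They therefore allow every observed pair and give the same revealing pairs.

By (10), these parameters have equal likelihood. The posterior is thus uniform on the product, and Lemma 7 applies. A block outside $J$ is ambiguous whenever it has a negative cell with profile $(0,0)$.

If $t\le d$, then $\Pr(j\in J)\le3n\epsilon\pi/d\le6c\le0.1$. By Lemma 6, each block is ambiguous with probability at least $0.8$. By Markov's inequality, at least $d/2$ blocks are ambiguous with probability at least $0.6$. So $\Pr(R(\hat h)\ge\epsilon/4)\ge0.3>\delta$.

If $t>d$, then no pair is revealing with probability at least

$$
(1-3\epsilon\pi)^n\ge e^{-6n\epsilon\pi}\ge e^{-12ct}\ge\sqrt\delta .
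$$

Conditionally on this event and on $\theta$, we have $J=\emptyset$ and the pairs are i.i.d. from $Q'_\theta$. By Lemma 6 and Markov's inequality, at least $d/2$ blocks are then ambiguous with probability at least $0.8$. So $\Pr(R(\hat h)\ge\epsilon/4)\ge0.4\sqrt\delta>\delta$.

These probabilities are averages over $\theta$, so in each case the bound holds for some fixed $\theta$. Hence $\mathfrak M\gtrsim r_2$, which completes the proof of Theorem 2. ∎

## E Proof of Theorem 3

Use the family of Section D.2 with $\epsilon=c\min\{\pi,\frac dn\log\frac{en}d\}$. The input of an unpaired learner is the table of profiles of all points. Disclose in addition the profile of the positive cell of each block. Let $F_j$ index the cells of block $j$ with that profile. The compatible parameters lie in $\prod_jF_j$.

Take $\theta$ and $\theta'$ in this product, and exchange $(j,\theta_j)$ with $(j,\theta'_j)$ for every $j$. By (10), this permutation of $\mathcal X$ maps $Q_\theta$ to $Q_{\theta'}$. It also leaves the observed table unchanged. The table therefore has the same probability under $\theta$ and $\theta'$, so the posterior is uniform on $\prod_jF_j$.

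By Lemma 6, each block is ambiguous with probability at least $0.9$. Hence at least $d/2$ blocks are ambiguous with probability at least $0.8$. Lemma 7 gives $\Pr(R(\hat h)\ge\epsilon/4)\ge0.4>\delta$ on average over $\theta$, and thus for some $\theta$. Therefore

$$
\mathfrak M_{\rm un}\gtrsim\min\Big\{\pi,\ \frac dn\log\frac{en}d\Big\}.
$$

Combining this with $\mathfrak M_{\rm un}\ge\mathfrak M\gtrsim r_1$ from Section D.1 proves the theorem. ∎
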